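# THash: The Sharp Threshold for Load-Balanced Minwise Hashing

Claude

*Autonomous unpublished manuscript*

## Abstract

A minwise sketch stores one element of a set in each of $k$ bins, so that two sets agree in a bin with probability exactly their Jaccard similarity. Densified One Permutation Hashing fills empty bins by reusing elements, and AHash reduces this reuse by letting paired bins share elements. We ask how far any such balancing can go: how large must a set be to fill $k$ bins with no element used more than $L$ times? We find the sharp threshold as $k\to\infty$, for every $L=k^{o(1)}$ and every universe of at least $k\ln^2k$ elements. For fixed $L$ it is asymptotic to $k\ln k/(L(L+1))$. In particular, $k$ distinct values become possible at $\frac12k\ln k$ elements, whereas AHash needs $\frac23k\ln k$. The lower bound allows arbitrary dependence between bins. It is attained by *Tiered Hashing (THash)*, which is given $L$ and, under fully random hashing, sketches $n$ elements in expected time $O(n+k\log k)$. For each fixed $L$, SuperMinHash needs twice as many elements. We show that this factor is unavoidable if one sketch must serve all fixed $L$ at once.

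## 1 Introduction

### 1.1 Background

MinHash (Broder, 1997) represents a set by $k$ sampled elements, one per bin. Its applications depend on the **LSH property**: two sets agree in each bin with probability equal to their Jaccard similarity. One element may occupy several bins. We call the largest number of bins occupied by a single element of $S$ the **reuse** $R(S)$. It is also the largest number of bins that change when one element is deleted.

### 1.2 Prior Art and Their Limitations

**Densification creates reuse.** One Permutation Hashing (OPH) (Li et al., 2012) sends each element to one bin. Densification (Shrivastava & Li, 2014), including its optimal version OOPH (Shrivastava, 2017), copies values into the empty bins. The values are therefore distinct only from the coupon collector's threshold $k\ln k$ onwards.

**AHash balances bins, but only in pairs.** The AHash paper (Anonymous) observes that densification uses some elements repeatedly while ignoring others. Its remedy lets an empty bin take an element from a partner bin. We will see that this lowers the threshold to $\frac23k\ln k$. That paper does not consider what the best possible amortization achieves.

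**Stratified sketches were designed for speed and accuracy.** Fast similarity sketching (Dahlgaard et al., 2017) and SuperMinHash (Ertl, 2017) let every element visit bins in rounds. Their analyses concern running time and estimation error rather than the largest reuse.

**The closest work determines reuse only up to a constant factor.** If bins are read as items and elements as servers, a minwise sketch is a monotone ranged hash function (Karger et al., 1997), and reuse is its maximum load. Aspnes et al. (2008) proved a lower bound of $\Omega(\sqrt{(k/n)\log n})$ for $n$ servers and $k=o(n\log n)$ items. They matched its order over almost all of that range. Such bounds do not locate a threshold, and they do not determine the excess over the average $k/n$ when $k\gg n\log n$. Mirrokni et al. (2018) obtain smaller loads by giving up monotonicity, which the exact LSH property does not allow.

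### 1.3 Our Solution: Tiered Hashing

THash gives different elements different roles. Each element draws a *depth*, and each bin prefers the shallowest element offered to it. A shallow element is likely to win, so it is offered to only $L$ bins. A deep element rarely wins, so it can safely be offered to many.

For example, take $L=1$ and slightly more than $\frac12k\ln k$ elements. Almost all elements visit one bin, as in OPH, and they leave fewer than about $\sqrt k$ bins empty. The other $\Theta(k)$ elements form a shared reserve. So few bins draw on the reserve that no two are likely to draw the same element.

In general, define for $s>0$ and $0\le p\le1$

$$q_s(p)=\inf_{\theta>s}\frac{\ln(1-p+pe^\theta)}{\theta-s},\qquad \psi(s)=\int_0^\infty q_s(e^{-t})\,dt, \tag{1}$$

and put

$$n_c=\frac kL\,\psi\!\left(\frac{c\ln k}{L+1}\right). \tag{2}$$

The threshold is at $c=1$. Informally, an offer that succeeds with probability $p$ consumes $q_s(p)$ of an element's budget $L$. This weight adapts the *effective bandwidth* of queueing theory (Hui, 1988; Kelly, 1991). The main difficulty is to show that no dependence between the bins can evade the budget.

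### 1.4 Key Contributions

Throughout, $k\to\infty$ and $L=k^{o(1)}$ is a positive integer. The lower bounds assume a universe of at least $k\ln^2k$ elements.

1) For each constant $c>1$, THash has the exact LSH property, and each set of at least $n_c$ elements has reuse at most $L$ with high probability. The set size need not be known in advance. (Theorems 1 and 2)

2) For each constant $c<1$ and each $n\le n_c$, every sketch with the LSH property has reuse above $L$, with high probability, on some set of size $n$. (Theorem 3)

3) We derive the leading constant for the problem of Aspnes et al. We also find the optimal excess over the average when $k^{1-o(1)}\le n\ll k/\ln k$. (Section 4.1)

4) We determine the exact price, a factor of two in the set size, of serving all fixed $L$ with one sketch. (Theorems 4 and 5)

## 2 Preliminaries

### 2.1 Formal Definitions of Sketches and Reuse

Let $\mathscr U$ be a finite universe. We identify a MinHash value with the element that produced it. An **LSH sketch** is a random tuple of maps $(h_1,\dots,h_k)$ such that, for all non-empty $A,B\subseteq\mathscr U$ and all $i$,

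$$h_i(A)\in A,\qquad \Pr[h_i(A)=h_i(B)]=J(A,B)=\frac{|A\cap B|}{|A\cup B|}. \tag{3}$$

No restriction is placed on time, memory, or dependence between the maps. The reuse is

$$R(S)=\max_{x\in S}|\{i:h_i(S)=x\}|,\qquad R(\emptyset)=0 .$$

"With high probability" means with probability tending to 1. Algorithms are analysed with fully random hash functions and unit-cost real arithmetic.

### 2.2 Formal Definitions of Earlier Sketches

- **OOPH** sends each element to a uniform bin and keeps the minimum in each bin. Empty bins copy non-empty ones.
- **AHash** (for even $k$) sends each element to one of $2k$ equally likely registers, each of which keeps a minimum. A pair of bins owns four registers $E_0,O_0,E_1,O_1$. One bin takes the first non-empty register among $E_0,O_0,E_1$, and the other takes the first among $O_1,E_1,O_0$. Bins that remain empty copy non-empty ones.
- **SuperMinHash** gives $x$ the value $\pi_x(i)+u_{x,i}$ in bin $i$, and each bin keeps its minimum. Here $\pi_x$ is a uniform bijection from the bins to $\{0,\dots,k-1\}$, and $u_{x,i}$ is uniform on $[0,1)$, all independently.

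### 2.3 Probabilistic Tools

- **Harris (1960).** Two decreasing events in a finite family of independent bits are non-negatively correlated.
- **Darroch (1964).** If a sum of $d$ independent Bernoulli variables has an integer mean, then that integer is a mode. It therefore has probability at least $1/(d+1)$.

## 3 Algorithm

### 3.1 Tiered Hashing

Given $k$, $L$ and a constant $c>1$, set

$$b=\frac{1+c}2,\qquad s=\frac{b\ln k}{L+1},\qquad H=3\ln k,$$

$$d(t)=\min\left\{\lfloor k^{1/4}\rfloor,\ \left\lceil \frac{L}{q_s(e^{-t})}\right\rceil\right\},\qquad m=k\int_0^H\frac{dt}{d(t)} . \tag{4}$$

**Insertion.** For each $x\in S$, use the hash of $x$ as follows.

1. Draw a depth $t_x\in[0,H]$ with density $k/(m\,d(t))$.
2. Offer $x$ to a uniformly random set of $d(t_x)$ bins.

Each bin keeps the offered element of least depth.

**Backup.** A bin with no offer takes its value from an independent fast similarity sketch of $S$. This is an LSH sketch computable in expected time $O(|S|+k\log k)$ (Dahlgaard et al., 2017).

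### 3.2 Time and Memory Overhead

The function $d$ is a monotone step function with at most $k^{1/4}$ steps. Its table is computed once for all sets, after which the alias method (Walker, 1977) draws a depth in constant time. Working memory is $O(k)$ words.

Let $n=|S|$. For $t\le H$, an element is offered to a given bin at depth below $t$ with probability

$$\int_0^t\frac{k}{m\,d(u)}\cdot\frac{d(u)}k\,du=\frac tm. \tag{5}$$

If $n\le m$, the expected number of offers is therefore at most $kH$.

If $n>m$, we stop early, as Dahlgaard et al. and Ertl do. We first insert only the elements of depth below $Hm/n$, which make $kH$ offers in expectation. Some bin remains empty with probability at most

$$k(1-H/n)^n\le k^{-2}. \tag{6}$$

Only in that case do we insert the others, at cost $O(nk^{1/4})$. The total expected time is $O(n+k\log k)$.

## 4 Comparisons and Applications

### 4.1 Optimal Reuse

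Assume $|\mathscr U|\ge k\ln^2k$. Let $R^*(k,n)$ be the least $L$ for which some LSH sketch has $\Pr[R(S)\le L]\ge\frac12$ on every set of size $n$.

**Corollary** ***Three Regimes***

1. *For fixed $L$, the threshold for $R^*(k,n)\le L$ is $n\sim k\ln k/(L(L+1))$.*
2. *If $k/\ln k\ll n\ll k\ln k$, then $R^*(k,n)\sim\sqrt{(k/n)\ln k}$.*
3. *If $n=k^{1-o(1)}$ and $n\ll k/\ln k$, then*
$$R^*(k,n)=\frac kn+\left(\frac23+o(1)\right)\sqrt{\frac{2k\ln k}{n}} .$$

For independent MinHash, the constant in the third regime is $1$ instead of $\frac23$ (Raab & Steger, 1998).

Our lower bound uses only the fact that each bin follows a preference order on the universe. The corollary therefore also gives the optimal maximum load of monotone ranged hash functions.

### 4.2 Comparison with Earlier Sketches

Table 1: Set size at which all $k$ values become distinct (Theorems 2, 3 and 5).

| OOPH | SuperMinHash | AHash | THash (as $c\downarrow1$) | Lower bound |
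|---|---|---|---|---|
| $k\ln k$ | $k\ln k$ | $\frac23k\ln k$ | $\frac12k\ln k$ | $\frac12k\ln k$ |

For every fixed $L$, the threshold of SuperMinHash is $2k\ln k/(L(L+1))$, twice the optimum. THash gains this factor by knowing $L$. Theorem 4 shows that no sketch can replace 2 by a smaller constant for all fixed $L$ simultaneously.

## 5 Conclusion

Amortization between bins can halve the coupon collector's threshold, and the LSH property permits no more. Formula (2) gives the corresponding limit for every $L=k^{o(1)}$. These results are asymptotic and concern reuse. We report no experiments and make no claim about variance. The case of $L$ polynomial in $k$ remains open.

## A Theoretical Analysis

**Lemma 1** ***Properties of the Weight***

*(a) $q_s$ is nondecreasing, and $\min\{1,pe^s\}\le q_s(p)\le\min\{1,pe^{s+1}\}$. Hence $s+1\le\psi(s)\le s+2$.*

*(b) $\psi(s+a)\ge\psi(s)+a$ for $a\ge0$.*

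*(c) $\psi(s)=1+(\frac23+o(1))\sqrt{2s}$ as $s\to0$.*

**Proof A.1** Write $\Lambda_p(\theta)=\ln(1-p+pe^\theta)$.

(a) The upper bounds follow from $\theta\to\infty$ and $\theta=s+1$. If $p\ge e^{-s}$, then $\Lambda_p(\theta)\ge\theta-s$, so $q_s(p)=1$. As an infimum of nondecreasing concave functions, $q_s$ is nondecreasing and concave. Since $q_s(0)=0$, concavity gives the lower bound.

(b) We have $\Lambda_{pe^{-a}}(\theta+a)\ge\Lambda_p(\theta)$, so $q_{s+a}(e^{-t-a})\ge q_s(e^{-t})$. Also $q_{s+a}(e^{-t})=1$ for $t\le a$. Integrate both statements.

(c) Fix $0<p<1$. The function $g(\theta)=\Lambda_p(\theta)/\theta$ is strictly increasing, and $g(\theta)=p+p(1-p)\theta/2+O(\theta^2)$. Taking $\theta=\sqrt{2s/(1-p)}$ gives
$$q_s(p)/p\le1+\sqrt{2s(1-p)}+O(s).$$
Conversely, given $\varepsilon\in(0,1)$, there is $\theta_0>0$, independent of $s$, such that for $s<\theta\le\theta_0$,
$$\frac{\Lambda_p(\theta)}{p(\theta-s)}\ge\frac{g(\theta)}p\Big(1+\frac s\theta\Big)\ge1+\frac{(1-\varepsilon)(1-p)\theta}2+\frac s\theta\ge1+\sqrt{2(1-\varepsilon)s(1-p)} .$$
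For $\theta>\theta_0$ the left side is at least the constant $g(\theta_0)/p>1$. Thus $(q_s(p)/p-1)/\sqrt{2s}\to\sqrt{1-p}$.

This ratio is non-negative. It is bounded uniformly in $p$, as one sees by taking $\theta=\sqrt s$ and using $\Lambda_p(\theta)\le p(e^\theta-1)$. Since $\psi(s)=\int_0^1q_s(p)\,dp/p$ and $\int_0^1\sqrt{1-p}\,dp=\frac23$, dominated convergence gives (c). ∎

**Theorem 1** ***Unbiased Estimator***

*THash is an LSH sketch.*

**Proof A.2** Fix $A$, $B$ and a bin. Suppose the bin has an offer from $A\cup B$. By symmetry, its shallowest such offer is uniform on $A\cup B$. The two sketches agree exactly when that element lies in $A\cap B$, which has probability $J(A,B)$. If there is no such offer, both sets use the independent backup, which agrees with probability $J(A,B)$. ∎

**Theorem 2** ***Bounding Reuse***

*Fix $c>1$ and let $L=k^{o(1)}$. For large $k$, THash with parameters $k,L,c$ satisfies*
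$$\Pr[R(S)>L]\le k^{-(c-1)/4}+2k^{-2}\qquad\text{whenever }|S|\ge n_c .$$

**Proof A.3** Let $n=|S|$. By (4), $m\le n_b+O(k^{3/4}\ln k)$. By Lemma 1, $n_c=O(k\ln k)$ and
$$n_c-n_b\ge\frac{(c-b)k\ln k}{L(L+1)}=k^{1-o(1)}.$$
Hence, for large $k$,
$$(n-1)(1-k^{-1/2})\ge m. \tag{7}$$
By (6), the backup is used with probability at most $k^{-2}$. It remains to count the bins won during insertion.

Fix $x\in S$, its depth $t$ and its $d=d(t)$ bins, and put $p=e^{-t}$. Let $V$ be a subset of these bins. By Bonferroni's inequality and $|V|,d(u)\le k^{1/4}$, an element of depth $u$ is offered to some bin of $V$ with probability at least $(1-k^{-1/2})|V|d(u)/k$.

Integrating as in (5), each other element beats $x$ somewhere in $V$ with probability at least $(1-k^{-1/2})|V|t/m$. By (7), $x$ wins all of $V$ with probability at most $p^{|V|}$. The number $X$ of bins won by $x$ therefore satisfies, for $\theta>0$,
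$$\mathbb E e^{\theta X}=\sum_V(e^\theta-1)^{|V|}\Pr[x\text{ wins all of }V]\le e^{d\Lambda_p(\theta)} .$$
By (4), $d\,q_s(p)<L+1$. So some $\theta>s$ has $d\Lambda_p(\theta)\le(\theta-s)(L+1)$, and Markov's inequality gives
$$\Pr[X\ge L+1]\le e^{-s(L+1)}=k^{-b}.$$
If $n\le k^{(1+b)/2}$, a union bound over $x$ gives $k^{-(c-1)/4}$.

Suppose $n>k^{(1+b)/2}$. An element of depth at most $s$ makes at most $L$ offers. By (5), the probability that any deeper element wins a bin is at most $nk\,e^{-(n-1)s/m}$. Since $s/m\ge k^{-1-o(1)}$, we have $(n-1)s/m\ge n^\gamma$ for a constant $\gamma>0$. The probability is thus below $k^{-2}$ for large $k$. ∎

The lower bound needs three lemmas. The first is a standard fact (cf. Karger et al., 1997; Broder & Mitzenmacher, 2001).

**Lemma 2** ***Preference Orders***

*In an LSH sketch, almost surely each $h_i$ returns the first element of its argument in some linear order of $\mathscr U$.*

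**Proof A.4** Taking $A=\{x\}\subseteq B$ in (3) shows that $h_i(B)$ is uniform on $B$. For $\emptyset\ne A\subseteq B$, the event $h_i(A)=h_i(B)$ is contained in the event $h_i(B)\in A$, and both have probability $|A|/|B|$. Almost surely, then, the two events coincide for all such $A$ and $B$.

List the universe as $x_1=h_i(\mathscr U)$, $x_2=h_i(\mathscr U\setminus\{x_1\})$, and so on. If $x_j$ is the first listed element of $A$, take $B=\{x_j,x_{j+1},\dots\}$ to get $h_i(A)=x_j$. ∎

**Lemma 3** ***Exceeding the Budget***

*Let $Y$ contain each element of a finite set independently. Let $I_1,\dots,I_d$ indicate that $Y$ misses given subsets, which may overlap, and let $p_j=\mathbb EI_j\ge p_0>0$. If $\sum_jq_s(p_j)>L$, then*
$$\Pr\Big[\sum_jI_j>L\Big]\ge\frac{p_0\,e^{-sL}}{(d+1)^3}.$$

**Proof A.5** Since $q_s\le1$, we have $d>L$. Let $X=\sum I_j$. Let $X^*=\sum I_j^*$ have independent Bernoulli terms with the same means.

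*Removing dependence.* This is a convex comparison of the kind used by Denuit et al. (2001). Replace the $I_j$ by the $I_j^*$ one at a time. If $Z$ is the sum of the other current terms, then
$$(Z+I_j-L)_+=(Z-L)_++I_j\,1\{Z\ge L\}.$$
By Harris's inequality, applied conditionally on the terms already replaced, the replacement does not increase the expectation. Thus
$$d\Pr[X>L]\ge\mathbb E(X-L)_+\ge\mathbb E(X^*-L)_+\ge\Pr[X^*>L]. \tag{8}$$

*Gaining one success.* For each $j$, $\Pr[X^*>L]\ge p_0\Pr[X^*-I_j^*\ge L]$. As $d>L$, the $d$ events on the right cover $\{X^*\ge L\}$. Hence
$$\Pr[X^*>L]\ge (p_0/d)\Pr[X^*\ge L]. \tag{9}$$

*Reaching $L$.* If $\mathbb EX^*\ge L$, then $L\le L-1+d\Pr[X^*\ge L]$, so $\Pr[X^*\ge L]\ge1/d$. Otherwise, tilt the law by $e^{\theta X^*}$, choosing $\theta>0$ so that the mean becomes $L$. The terms stay independent, so Darroch's theorem gives
$$\Pr[X^*=L]\ge\frac1{d+1}\exp\Big(\sum_j\Lambda_{p_j}(\theta)-\theta L\Big).$$
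We have $\sum_j\Lambda_{p_j}(\theta)\ge(\theta-s)L$. This is trivial for $\theta\le s$, and follows from (1) and the hypothesis for $\theta>s$. In both cases $\Pr[X^*\ge L]\ge e^{-sL}/(d+1)$. Combine this with (8) and (9). ∎

Lemma 3 provides a small chance of overload. We need many independent chances, and the obstacle is elements that are near the front of many orders. We isolate them as follows.

Let $N=\lceil k\ln^2k\rceil$ and fix $k$ orders on $[N]$. Fix a constant $c\in(0,1)$ and a positive integer $r=k^{o(1)}$, and put
$$\eta=\frac{1-c}{21},\qquad M=\lceil k^\eta\rceil,\qquad D=k^{3\eta}.$$

- The **head** of a bin consists of the first $2M$ elements of its order.
- A **hub** is an element lying in more than $D$ heads. There are at most $2Mk/D\le4k^{1-2\eta}$ hubs. Other elements are **ordinary**.
- The **candidates** of a bin are its first $r$ ordinary elements. They have **ranks** $0,\dots,r-1$.
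- A bin is **free** for $S$ if its candidates lie in its head and no hub belonging to $S$ precedes any of them. An ordinary element is a candidate of at most $D$ free bins.

Given $L$ and $n$, let $Y$ contain each element of $[N]$ independently with probability $\rho=n/N$. For an ordinary $x$ and a fixed set $G$ of bins, count the bins of $G$ in which $x$ is a candidate and $Y$ contains no earlier candidate. The **risk** of $x$ in $G$ is the probability that this count exceeds $L$. It cannot increase when $G$ shrinks.

**Lemma 4** ***Pruning***

*Let $L=k^{o(1)}$, $k^{1-o(1)}\le n\le N/2$ and $s=c\ln k/(L+1)$. Let $S$ be a uniform $n$-subset of $[N]$. For large $k$, uniformly over the orders, the probability that $R(S)\le L$ while one of the following fails is at most $\exp(-k^{\eta/2})$.*

*(a) If $(1-\rho)^{r-1}\ge e^{-s}/L$, then at most $k^{1-\eta}$ bins are not free.*

*(b) Deleting at most $k^{1-\eta}$ bins from the set of free bins leaves a set $G$ in which every ordinary element has risk below $k^{-c-10\eta}$.*

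**Proof A.6** We first use $Y$ in place of $S$. Except with probability $k(1-\rho)^M\le\exp(-k^{\eta-o(1)})$, every head with at least $M$ hubs contains a hub belonging to $Y$. Condition on such an outcome for the hubs. This determines the free bins, and hence whether (a) and (b) hold. The ordinary elements remain independent.

*Suppose (a) fails.* Consider a bin that is not free. Its head contains a hub belonging to $Y$, since otherwise the head would contain more than $M\ge r$ ordinary elements and the bin would be free. Let $y$ be the first such hub. Fewer than $r$ ordinary elements precede $y$, again because the bin is not free. The bin chooses $y$ if all of them are absent. This event has probability $p\ge e^{-s}/L$, so $q_s(p)\ge1/L$ by Lemma 1(a).

Group the non-free bins into disjoint batches of $L^2+1$ bins with the same $y$. At most $L^2$ bins per hub are left over, so there are at least $k^{1-\eta-o(1)}$ batches. By Lemma 3, each batch gives its hub more than $L$ bins with probability at least $k^{-c-o(1)}$.

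Each such event depends on at most $(L^2+1)r$ ordinary elements, and each ordinary element affects at most $D$ batches. We can therefore greedily choose $k^{1-4\eta-o(1)}$ events that depend on disjoint sets of elements. They are independent, so
$$\Pr[R(Y)\le L\mid\text{hubs}]\le\exp(-k^{1-c-4\eta-o(1)})\le\exp(-k^\eta).$$

*Suppose (b) fails.* Call $x$ risky if its risk in the set of all free bins is at least $k^{-c-10\eta}$. There are more than $k^{1-4\eta}$ risky elements. Otherwise we could delete the at most $Dk^{1-4\eta}=k^{1-\eta}$ free bins that have a risky candidate, and (b) would hold.

A risky $x$ belongs to $Y$ and wins more than $L$ of the free bins in which it is a candidate with probability at least $\rho k^{-c-10\eta}$. This event depends only on the at most $Dr$ candidates of those bins. Each ordinary element affects at most $Dr$ such events. We can therefore choose at least $k^{1-4\eta}/(Dr)^2=k^{1-10\eta-o(1)}$ independent ones, and
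$$\Pr[R(Y)\le L\mid\text{hubs}]\le\exp(-k^{1-c-20\eta-o(1)})=\exp(-k^{\eta-o(1)}).$$

Finally, condition on $|Y|=n$. This event has probability at least $1/(N+1)$, and it makes $Y$ a uniform $n$-subset. ∎

**Theorem 3** ***Matching Lower Bound***

*Fix $0<c_0<1$, and let $L=k^{o(1)}$ and $|\mathscr U|\ge k\ln^2k$. There is a constant $\gamma>0$ such that, for large $k$, every LSH sketch and every $1\le n\le n_{c_0}$, some set $S$ of size $n$ has*
$$\Pr[R(S)\le L]\le\exp(-k^\gamma).$$

**Proof A.7** If $n<k/L$, the pigeonhole principle gives $R(S)>L$. Assume $n\ge k/L$. By Lemma 2 and averaging, it suffices to prove the bound for fixed orders and a uniform $n$-subset of an $N$-element part of $\mathscr U$.

Fix $c\in(c_0,1)$, and let $s=c\ln k/(L+1)$ and $s_0=c_0\ln k/(L+1)$. By Lemma 1(a),
$$k^{-o(1)}\le\rho\le\frac{s+2}{L\ln^2k}=O\Big(\frac1{L\ln k}\Big).$$
Put $\rho'=-\ln(1-\rho)$, $T=s+\ln L$ and $r=1+\lfloor T/\rho'\rfloor=k^{o(1)}$. Then $(1-\rho)^{r-1}\ge e^{-s}/L$. We show that (a) and (b) of Lemma 4 cannot both hold, which proves the theorem with $\gamma=\eta/2$.

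Suppose they both hold, so that $|G|\ge k-2k^{1-\eta}$. Give a candidate of rank $j$ the weight $q_s(e^{-j\rho'})$. Every ordinary element has total weight at most $L$ over the bins of $G$. Otherwise Lemma 3 would make its risk at least
$$\frac{e^{-s(L+1)}}{L(D+1)^3}=k^{-c-9\eta-o(1)},$$
contrary to (b). Summing over the elements gives
$$|G|\sum_{j<r}q_s(e^{-j\rho'})\le LN. \tag{10}$$

By monotonicity, $r\rho'\ge T$ and Lemma 1(a),
$$\rho'\sum_{j<r}q_s(e^{-j\rho'})\ge\int_0^Tq_s(e^{-t})\,dt\ge\psi(s)-\frac eL .$$
Multiply (10) by $\rho/k$, and use $\rho/\rho'\ge1-\rho$ and Lemma 1(b):
$$(1-2k^{-\eta})(1-\rho)\Big(\psi(s)-\frac eL\Big)\le\frac{Ln}k\le\psi(s_0)\le\psi(s)-\frac{(c-c_0)\ln k}{L+1}.$$
Since $\psi(s)=O(\ln k)$, the left side is $\psi(s)-O(1/L)$. This is a contradiction for large $k$. ∎

**Proof A.8 (Corollary)** In each regime we compare $n$ with $n_c$ and apply Theorems 2 and 3 with $c$ close to 1.

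For fixed $L$, Lemma 1(a) gives $n_c\sim ck\ln k/(L(L+1))$.

Now write $\mu=k/n$ and let $\beta>0$ be a constant. In the second regime, take $L=\lceil\beta\sqrt{\mu\ln k}\rceil$. Then $1\ll L\ll\ln k$, so $n_c\sim cn/\beta^2$. The transition is at $\beta=1$.

In the third regime, take $L=\lceil\mu+\beta\sqrt{2\mu\ln k}\rceil=k^{o(1)}$. Since $\mu\gg\ln k$, Lemma 1(c) gives
$$\frac{Ln}k=1+(\beta+o(1))\sqrt{\frac{2\ln k}\mu},\qquad\frac{Ln_c}k=1+\Big(\frac23\sqrt c+o(1)\Big)\sqrt{\frac{2\ln k}\mu}.$$
The transition is at $\beta=\frac23$. ∎

**Theorem 4** ***Price of Not Knowing $L$***

*Fix an integer $K\ge1$ and a constant $C>0$, and let $|\mathscr U|\ge k\ln^2k$. Suppose that one LSH sketch for each $k$ satisfies $\Pr[R(S)\le L]\to1$ for every $L\le K$, uniformly over sets of size $\nu_L=\lceil Ck\ln k/(L(L+1))\rceil$. Then*
$$C\ge\frac{2K^2}{(K+1)^2}.$$

**Proof A.9** Fix $c\in(0,1)$ and restrict to $N$ elements. By Lemma 2 and averaging, fix orders for which a uniform $\nu_L$-subset $S_L$ has $R(S_L)\le L$ with high probability, for every $L\le K$. Put
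$$\rho_L'=-\ln\Big(1-\frac{\nu_L}N\Big)\sim\frac{C}{L(L+1)\ln k},\qquad a=\frac cC\ln^2k,\qquad r=1+\Big\lfloor\frac{c\ln k}{(K+1)\rho_K'}\Big\rfloor\sim aK .$$
We use this $r$ for all $L$, so hubs, candidates and ranks do not depend on $L$.

By Lemma 4(a) with $L=K$, the expected number of bins that are not free for $S_K$ is $o(k)$. Order $S_L$ at random and cover it by $O(1)$ blocks of length $\nu_K$. Each block is distributed as $S_K$, and a bin that is free for all blocks is free for $S_L$. So the same bound $o(k)$ holds for $S_L$.

Markov's inequality and Lemma 4(b) now give, for each $L$, a set of $k-o(k)$ bins in which all risks for the parameters $(L,\nu_L)$ are below $k^{-c}$. Let $G$ be the intersection of these $K$ sets.

Suppose $x$ is a candidate in exactly $\ell$ bins of $G$, with ranks $j_1,\dots,j_\ell$. If $L+1$ of these ranks have sum $\sigma$, then the risk of $x$ for $(L,\nu_L)$ is at least $e^{-\rho_L'\sigma}$. Since $(K+1)(r-1)\rho_K'\le c\ln k$, taking $L=K$ shows that $\ell\le K$. For $\ell\ge2$, taking $L=\ell-1$ shows that
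$$j_1+\dots+j_\ell\ge(1-o(1))\,a\,\ell(\ell-1),$$
and this is trivial for $\ell\le1$. Consequently
$$\sum_{u\le\ell}(r-j_u)\le a\,\ell(K+1-\ell)+o(a)\le a\Big(\frac{(K+1)^2}4+o(1)\Big).$$
Sum over the at most $N$ ordinary elements. The left sides add up to $|G|\,r(r+1)/2\sim ka^2K^2/2$. Since $ak/N\to c/C$, we obtain $cK^2/(2C)\le(K+1)^2/4$. Let $c\to1$. ∎

**Theorem 5** ***Thresholds of Earlier Sketches***

*Let $|S|=n\sim Ck\ln k$ for a constant $C>0$. Then $\Pr[R(S)\le L]$ tends to 1 if $C>C_0$, and to 0 if $C<C_0$, where*

- *$C_0=1$ for OOPH with $L=1$;*
- *$C_0=2/3$ for AHash with $L=1$;*
- *$C_0=2/(L(L+1))$ for SuperMinHash with any fixed $L$.*

**Proof A.10** For OOPH, $R(S)=1$ exactly when no bin is empty. This is the coupon collector's problem.

In AHash, a pair with at least two non-empty registers outputs two different elements. Any other pair repeats an element or leaves a bin to be copied. So $R(S)=1$ exactly when no pair has three empty registers. A given triple of registers is empty with probability $(1-\frac3{2k})^n=k^{-3C/2+o(1)}$. For $C>2/3$, take a union bound over the $2k$ triples. For $C<2/3$, choose one triple in each pair. Their emptiness events are pairwise negatively correlated and their expected number diverges, so Chebyshev's inequality applies.

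For SuperMinHash, put $\lambda=n/k$. Consider $O(1)$ distinct bins with bounded thresholds $v_j$. An element falls below one of the thresholds with probability $\sum v_j/k+O(k^{-2})$. Hence $n-O(1)$ elements all avoid doing so with probability
$$(1+o(1))\,e^{-\lambda\sum v_j}. \tag{11}$$

Let $C>C_0$. With high probability every bin has minimum below $L(L+1)$, because $k\,e^{-\lambda L(L+1)}\to0$. Each element has only $O(1)$ values that small, and any $L+1$ of its values sum to at least $L(L+1)/2$. By (11) and a union bound, $\Pr[R(S)>L]\le k^{1-C/C_0+o(1)}+o(1)\to0$.

Let $C<C_0$. Let $X$ count the elements that win all the bins holding their $L+1$ smallest values. By (11), $\mathbb EX\sim nw$, where
$$w=\prod_{j=0}^L\int_j^{j+1}e^{-\lambda v}\,dv=k^{-C/C_0+o(1)} .$$
Thus $\mathbb EX\to\infty$. Two elements can both be counted only if their sets of bins are disjoint. Applying (11) to the other $n-2$ elements bounds the probability that both are counted by $(1+o(1))w^2$. Therefore $\operatorname{Var}X=o((\mathbb EX)^2)$, and $X>0$ with high probability. ∎
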